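# MULTIPLICATIVE CENSORING: AN ELEMENTARY PROOF OF THE RISK BOUND FOR SERIES ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen and Hansen proposed two truncated series estimators, one in Bessel functions and one in sine functions, for a density $f$ on $(0,1)$ observed under multiplicative censoring. We give a short proof that, for a suitable order of truncation, their mean integrated square error with weight $1/x$ is $O(n^{-2s/(2s+3)})$. As in the original, the function being expanded lies in a coefficient ellipsoid of order $s$, and in the Bessel case $\int f(x)x^{-1}dx$ is bounded. One application of Fubini's theorem gives both the orthogonality of the series and the unbiasedness of the empirical coefficients. Polar coordinates for $(J_0,J_1)$ give the rest. No operator theory or tabulated property of Bessel functions is used, and the constants are explicit.

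**Key words.** Multiplicative censoring; series estimator; singular value decomposition; Prüfer angle; rate of convergence

**AMS subject classifications.** Primary, 62G07; Secondary, 62G20, 33C10

## 1. Introduction

Let $X$ have an unknown density $f$ on $(0,1)$, and let $U$ be uniform on $(0,1)$ and independent of $X$. Under multiplicative censoring one observes independent copies $Y_1,\dots,Y_n$ of $XU$. Their density is

$$
g(y)=\int_y^1\frac{f(x)}{x}\,dx,\qquad 0<y<1. \tag{1.1}
$$

Vardi [12] introduced the model and connected it with renewal processes, deconvolution and decreasing densities. Recovering $f$ from $g$ requires a differentiation, so the problem is ill-posed.

Andersen and Hansen [2] treated it by singular value decomposition (SVD), in the manner of Johnstone and Silverman [10]. Their main result, Propositions 4.1 and 4.2 of [2] together with the rate bounds preceding them, controls the mean integrated square error (MISE) of two truncated expansions. Later work has turned to kernels [3, 7], wavelets [1], Laguerre functions [4] and the Mellin transform [5, 6]. It concerns other estimators and other smoothness classes, and we know of no proof for the estimators of [2] besides the original.

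That proof first shows that the operator $K$ in (1.1) is bounded and that $K^*K$ is Hilbert–Schmidt, and then invokes the spectral theorem. The eigenvalue problem is converted into a Bessel equation, whose solution of the second kind is excluded by its asymptotics. Tabulated integrals give the singular functions. The rate further requires the growth of the zeros of $J_0$.

We bypass these steps by working with a first order system which both families of functions visibly satisfy. The system gives one integral identity. Applied to a basis function, this identity is orthogonality, and applied to the unknown function it is unbiasedness. What remains is the normalization and the growth of the zeros, and these are read off from the modulus and the argument of $J_0+iJ_1$.

The individual devices are classical. The estimators and the closing bias–variance computation are those of [2]. Unbiasedness is a form of the identity $\mathbf E[\varphi(Y)+Y\varphi'(Y)]=\mathbf E\varphi(X)$, which underlies [1, 4, 7]. The orthogonality argument is the symmetry argument of Sturm and Liouville, formula (3.2) is an integral of Lommel [13, Chapter V], and the angle is Prüfer's [11]. Our contribution is to arrange them into a short proof that quotes none of these results.

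Section 2 derives a risk inequality from the first order system. Section 3 checks the system for the two families, and Section 4 concludes the proof. Section 5, which the risk bounds do not need, recovers the full SVD by calculus. Some remarks are collected in Section 6.

## 2. General theory

Let $w$ be one of the weights $w(x)=1/x$ and $w(x)=1$. We write $(\cdot,\cdot)_w$ for the inner product of $L^2_w=L^2((0,1),w\,dx)$, and omit the subscript for Lebesgue measure. Put

$$
Kv(y)=\int_y^1 v(x)w(x)\,dx .
$$

Then (1.1) reads $g=Ku$, where $u=f$ for the first weight and $u=h$, $h(x)=f(x)/x$, for the second. We assume $u\in L^2_w$.

Suppose that numbers $0<\omega_1<\omega_2<\cdots$ and functions $u_j,g_j\in C^1[0,1]$ satisfy

$$
u_j'=\omega_jg_j,\qquad g_j'=-\omega_jwu_j,\qquad u_j(0)=g_j(1)=0,\qquad \|g_j\|=1. \tag{2.1}
$$

Then $u_j(x)=\omega_j\int_0^xg_j$, so that $u_j\in L^2_w$, and $g_j=\omega_jKu_j$. For every $v\in L^2_w$, Fubini's theorem gives

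$$
\omega_j\int_0^1g_j(y)Kv(y)\,dy=\int_0^1v(x)\Big[\omega_j\int_0^xg_j(y)\,dy\Big]w(x)\,dx=(v,u_j)_w. \tag{2.2}
$$

The interchange is allowed because $g_j$ is bounded and $\int x|v|w\le\int|v|<\infty$. We use (2.2) twice.

First take $v=u_k$. This gives

$$
(u_k,u_j)_w=\frac{\omega_j}{\omega_k}\,(g_j,g_k).
$$

Both inner products are symmetric in $j$ and $k$, whereas $\omega_j/\omega_k\ne\omega_k/\omega_j$ for $j\neq k$. So both vanish for $j\ne k$, and both equal $1$ for $j=k$. Hence $(u_j)$ and $(g_j)$ are orthonormal.

Next take $v=u$. Since $Ku$ is the density of the observations,

$$
\hat b_j=\frac{\omega_j}{n}\sum_{i=1}^ng_j(Y_i)
$$

is an unbiased estimate of $b_j=(u,u_j)_w$. The estimator of order $N\geq0$ is

$$
\hat u_N=\sum_{j\le N}\hat b_ju_j. \tag{2.3}
$$

The spectral cutoff of [2] at level $\alpha$ is the case $N=\#\{j:\mu_j\ge\alpha\}$, where $\mu_j=1/\omega_j$.

For $s>0$ and $C<\infty$, the smoothness class of [2] is the ellipsoid

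$$
\Big\{\sum_{j\ge1}b_ju_j\;:\;\sum_{j\ge1}b_j^2(1+j)^{2s}\le C\Big\}. \tag{2.4}
$$

If $u$ belongs to it and $\mathbf Eg_j(Y_1)^2\le V$ for all $j$, then orthonormality and unbiasedness yield

$$
\mathbf E\|\hat u_N-u\|_w^2=\sum_{j\le N}\operatorname{Var}\hat b_j+\sum_{j>N}b_j^2\le\frac Vn\sum_{j\le N}\omega_j^2+\frac{C}{(N+1)^{2s}}. \tag{2.5}
$$

## 3. The two systems

For each family we verify (2.1), find $V$, and show that

$$
j\le\omega_j\le\pi j. \tag{3.1}
$$

**3.1. Bessel functions.** Take $w(x)=1/x$. Following [2], we write $d\mu=dx/x$ and denote the class (2.4) by $\mathcal F_{s,C}$. Define

$$
J_0(t)=\sum_{k\ge0}\frac{(-t^2/4)^k}{(k!)^2},\qquad J_1=-J_0'.
$$

Termwise differentiation gives $(tJ_1)'=tJ_0$. Put $r^2=J_0^2+J_1^2$. Then $(t^2r^2)'=2tJ_0^2$, that is,

$$
t^2r(t)^2=\int_0^t2\tau J_0(\tau)^2\,d\tau. \tag{3.2}
$$

In particular $r$ never vanishes on $[0,\infty)$. We may therefore write $J_0+iJ_1=re^{i\theta}$ with $\theta$ smooth and $\theta(0)=0$, and

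$$
\theta'=\frac{J_0J_1'-J_1J_0'}{r^2}=1-\frac{\sin2\theta}{2t}.
$$

On $[0,2]$ the series for $J_0$ alternates with decreasing terms, so $J_0>0$ and $|\theta|<\pi/2$ there. On $[2,\infty)$ we have $3/4\le\theta'\le5/4$. Thus $J_0$ has infinitely many positive zeros $2<z_1<z_2<\cdots$, determined by $\theta(z_j)=(j-\frac12)\pi$. Between $2$ and $z_j$ the angle increases by an amount between $(j-1)\pi$ and $j\pi$. Hence

$$
2j\le2+\tfrac45(j-1)\pi\le z_j\le2+\tfrac43j\pi\le2\pi j,
$$

which is (3.1) for $\omega_j=z_j/2$.

The functions used in [2] are

$$
u_j(x)=f_j(x)=\frac{\sqrt x\,J_1(z_j\sqrt x)}{|J_1(z_j)|},\qquad g_j(y)=\frac{J_0(z_j\sqrt y)}{|J_1(z_j)|},
$$

where $|J_1(z_j)|=r(z_j)>0$. Both are entire power series in their arguments, and $f_j(0)=g_j(1)=0$. The two differential equations in (2.1) are $(tJ_1)'=tJ_0$ and $J_0'=-J_1$ with $t=z_j\sqrt x$. The same substitution turns (3.2) at $t=z_j$ into $\|g_j\|=1$.

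Finally, if $\int f\,d\mu\le M$, then $g\le M$ by (1.1). So $\mathbf Eg_j(Y_1)^2\le M\|g_j\|^2=M$, and we may take $V=M$. The estimator (2.3) is denoted by $\hat f_N$.

**3.2. Sine functions.** Take $w=1$, denote the class (2.4) by $\mathcal H_{s,C}$, and let

$$
\omega_j=(j-\tfrac12)\pi,\qquad u_j(x)=\sqrt2\sin\omega_jx,\qquad g_j(y)=\sqrt2\cos\omega_jy.
$$

Here (2.1) and (3.1) are immediate, and we may take $V=2$. Now (2.3) is an estimator $\hat h_N$ of $h$, and $f$ is estimated by $\tilde f_N(x)=x\hat h_N(x)$. Note that

$$
\|\tilde f_N-f\|_\mu^2=\int_0^1x(\hat h_N-h)^2\,dx\le\|\hat h_N-h\|^2. \tag{3.3}
$$

## 4. Convergence of the estimators

Put $T=n^{1/(2s+3)}$ and let the order $N$ satisfy

$$
T/\pi-1\le N\le T. \tag{4.1}
$$

One such choice is $N=\lfloor T\rfloor$. Another is the spectral cutoff at level $\alpha=1/T$, since $N=\#\{j:\omega_j\le T\}$ satisfies $N\le T<\omega_{N+1}\le\pi(N+1)$ by (3.1).

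Inserting (3.1) and (4.1) in (2.5), we find

$$
\mathbf E\|\hat u_N-u\|_w^2\le\frac{\pi^2VT^3}{n}+\frac{\pi^{2s}C}{T^{2s}}=(\pi^2V+\pi^{2s}C)\,n^{-2s/(2s+3)}. \tag{4.2}
$$

With $V=M$ in the Bessel case, and with $V=2$ and (3.3) in the sine case, this proves the two results.

**Proposition 4.1.** *Let $s>0$, and let $f\in\mathcal F_{s,C}$ be a density on $(0,1)$ with $\int f\,d\mu\le M$. For every $n\ge1$ and every $N$ satisfying (4.1),*

$$
\mathbf E\|\hat f_N-f\|_\mu^2\le(\pi^2M+\pi^{2s}C)\,n^{-2s/(2s+3)}.
$$

*In particular the MISE tends to zero, uniformly over these densities.*

**Proposition 4.2.** *Let $s>0$, and let $f$ be a density on $(0,1)$ such that $h(x)=f(x)/x$ belongs to $\mathcal H_{s,C}$. For every $n\ge1$ and every $N$ satisfying (4.1),*

$$
\mathbf E\|\tilde f_N-f\|_\mu^2\le\mathbf E\|\hat h_N-h\|^2\le(2\pi^2+\pi^{2s}C)\,n^{-2s/(2s+3)}.
$$

*In particular the MISE tends to zero, uniformly over these densities.*

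*Remark 4.1.* In [2] the letter $\alpha$ denotes both the cutoff and the smoothness index, our $s$, which is there taken larger than $1$. The tuning parameter is given as $n^{1/(2s+2\beta+1)}$, where $\mu_j$ is of order $j^{-\beta}$. As a threshold for $\mu_j<1$ this would discard every term. It must therefore be read as the number of terms or as the reciprocal of the threshold, and (4.1) covers both readings.

By (3.1), both systems have $\beta=1$, although the general discussion in [2] assumes $\beta>1$. Nothing changes for $\beta>1$. With $T=n^{1/(2s+2\beta+1)}$ we have $T^3/n\le T^{-2s}$, so (4.2) gives the rate $n^{-2s/(2s+2\beta+1)}$. The same rate follows from (2.5), with $N=\lfloor T\rfloor$, for any orthonormal expansion with unbiased coefficient estimates of variance $O(j^{2\beta}/n)$.

*Remark 4.2.* The Bessel bound is written in [2] as $cM$ times the rate, with $c$ depending only on the SVD. Since $M\ge1$, Proposition 4.1 has this form with $c=\pi^2+\pi^{2s}C$. For a fixed $f$, the bias term is at most $(\pi/T)^{2s}\sum_{j>N}b_j^2(1+j)^{2s}=o(T^{-2s})$, so the absolute constant $c=10$ works for all large $n$.

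A bound valid for every $n$ must involve $C$. Indeed, smooth densities with compact support in $(\frac12,1)$ have $\int f\,d\mu\le2$ and $|b_j|\le\sup|f_j(x)/x|$, but arbitrarily large norm. Their bias is therefore unbounded for fixed $N$. Each of them lies in some $\mathcal F_{s,C}$, by Proposition 5.1 below and repeated use of $(v,f_j)_\mu=-\omega_j^{-2}(xv'',f_j)_\mu$ for smooth $v$ of compact support.

*Remark 4.3.* For $s>1/2$ the bound on $\int f\,d\mu$ follows from the other assumptions. Since $(r^2)'=-2J_1^2/t\le0$, we have $|J_0|\le1$. By (3.2), $tr(t)$ is increasing. Hence $|g_j|/\omega_j\le2/(z_jr(z_j))\le c_0$, where $c_0=2/(z_1r(z_1))$. For $y>0$ the functional $v\mapsto Kv(y)$ is continuous, so $g(y)=\sum_jb_jg_j(y)/\omega_j$. Therefore

$$
\int f\,d\mu=g(0+)\le c_0\sum_j|b_j|\le c_0\Big(C\sum_j(1+j)^{-2s}\Big)^{1/2}.
$$

## 5. Completeness of the systems

Members of (2.4) are by definition sums of their series, so completeness played no part in proving the risk bounds. We now show that it, too, follows by calculus, which identifies the systems of Section 3 as the full SVD. Deducing an expansion theorem from oscillation goes back to Prüfer [11]. We combine a completion of the square, as in [9, Chapter VII], with Courant's dimension count [8, Chapter VI].

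Let $\mathcal D=\{p\in C^1[0,1]:p(1)=0\}$ and $D(p,q)=\int_0^1p'q'/w$. Integration by parts and (2.1) give

$$
D(p,g_j)=\omega_j^2\,(p,g_j),\qquad p\in\mathcal D. \tag{5.1}
$$

Fix $N$, and put $\omega=\omega_{N+1}$ and $Q(p)=D(p,p)-\omega^2\|p\|^2$. The zeros of $g_{N+1}$ in $[0,1]$ are the points $(z_k/z_{N+1})^2$ in the Bessel case and $(2k-1)/(2N+1)$ in the sine case, for $1\le k\le N+1$. They are simple, and exactly $N$ of them are interior. Away from them, $R=\omega u_{N+1}/g_{N+1}$ satisfies $R'=\omega^2+wR^2$, whence

$$
\frac{p'^2}{w}-\omega^2p^2=\frac{(p'+wRp)^2}{w}-(Rp^2)'.
$$

Suppose $p\in\mathcal D$ vanishes at the $N$ interior zeros. Then $Rp^2$ tends to $0$ at every zero of $g_{N+1}$ and at the origin. Integrating between consecutive such points gives $Q(p)\ge0$.

Now let $v\in\mathcal D$ and $e=v-\sum_{j\le N}(v,g_j)g_j$. By (5.1), the functions $e,g_1,\dots,g_N$ are mutually orthogonal both in $L^2$ and for $D$. In particular $D(e,e)\le D(v,v)$. Choose $(a,c_1,\dots,c_N)\ne0$ so that $p=ae+\sum_{j\le N}c_jg_j$ vanishes at the $N$ interior zeros. Then

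$$
0\le Q(p)=a^2Q(e)-\sum_{j\le N}c_j^2(\omega^2-\omega_j^2).
$$

This forces $a\ne0$ and $Q(e)\ge0$. Hence $\|e\|^2\le D(v,v)/\omega_{N+1}^2$, which tends to $0$ as $N\to\infty$. Since $\mathcal D$ is dense in $L^2(0,1)$, the system $(g_j)$ is complete.

Finally, let $v\in L^2_w$. Then $Kv\in L^2(0,1)$, because $|Kv(y)|^2\le\|v\|_w^2\int_y^1w$. By (2.2), its coefficients in the basis $(g_j)$ are $\mu_j(v,u_j)_w$. If all of these vanish, then $Kv=0$, and differentiation gives $v=0$. We have proved the following.

**Proposition 5.1.** *For each system of Section 3, $(u_j)$ is an orthonormal basis of $L^2_w$, $(g_j)$ is an orthonormal basis of $L^2(0,1)$, and*

$$
Kv=\sum_{j\ge1}\mu_j\,(v,u_j)_w\,g_j,\qquad v\in L^2_w.
$$

## 6. Concluding remarks

The proof of Propositions 4.1 and 4.2 consists of the identity (2.2), the polar equations of Section 3.1 and the bias–variance inequality (2.5). The last step is shared with [2]. The first two replace the compactness argument, the spectral theorem, the solution of the eigenvalue problem and all appeals to tables.

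We have considered only upper bounds, for densities on $(0,1)$ and a deterministic order of truncation. The questions raised in [2] about minimax lower bounds and unbounded support are not addressed here. For results of that kind with other estimators and classes, see [4, 5, 6].
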